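\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tent}{t_{\mathrm{ent}}}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{Re-solving with an Endogenous Markov State:\\ A Short Proof by Counting}
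\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Chen26} analyzes three policies that repeatedly solve a stationary LP to allocate resources online when actions also drive a Markov state.
Suppose that the LP has a unique optimum, whose induced chain is irreducible and can be entered in bounded expected time.
If the optimum is nondegenerate, all three policies have $O(1)$ regret.
Otherwise the two infrequent policies, one of which learns the request prior, have $O(\sqrt T)$ regret, whereas re-solving in every round can lose $\Omega(T)$.
We give a short, self-contained proof of these results for the same algorithms, assumptions, and benchmark.
All the upper bounds follow from one pathwise estimate on the number of times each state--request--action triple occurs.
The proof uses no dual LP, Poisson corrector, or coupling, and its only concentration tool is the Azuma--Hoeffding inequality.
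For the linear lower bound we give an instance with two states and two actions on which frequent re-solving can be evaluated exactly.
\end{abstract}

\section{Introduction}

A workshop runs a furnace on a fixed weekly supply of fuel.
Orders arrive one at a time and must be accepted or declined on the spot.
Declining an order saves fuel, but it also lets the furnace cool, which changes the cost and the value of the next job.
Each decision therefore both spends a budget and moves a state.

\citet{Chen26} models such problems as online resource allocation with an endogenous Markov state.
The natural policies solve an LP for the best stationary behavior that the remaining budget can pay for, follow its solution for a while, and then solve again.
That paper determines the order of their regret, with separate arguments for the different policies and regularity regimes.
The arguments combine a dual Bellman potential, parameter-dependent Poisson equations, couplings with hypothetical continuations, and five kinds of stopping checks.

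Our aim is to obtain the same theorems from one elementary argument.

\subsection{Main contributions}

Table~\ref{tab:results} lists what we prove. It covers all three theorems of \citet{Chen26}, together with the lower bound that separates frequent from infrequent re-solving. The statements are due to that paper; our contribution is the proof.

\begin{table}[t]
\centering
\caption{Regret bounds proved here, with their numbers in \citet{Chen26}.}
\label{tab:results}
\small
\begin{tabular}{llll}
\toprule
Policy & Prior & Nondegenerate optimum & Degeneracy allowed\\
\midrule
Frequent (FR) & known & $O(1)$, Theorem 4.1 & $\Omega(T)$ possible, Proposition 5.3\\
Infrequent (IR) & known & $O(1)$, Theorem 4.1 & $O(\sqrt T)$, Theorem 5.2\\
U-shaped (UIR-UP) & unknown & $O(1)$, Theorem 6.1 & $O(\sqrt T)$, Theorem 6.1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{One fact from each regularity condition.}
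Uniqueness gives a sharpness inequality (Lemma~\ref{lem:sharp}). We use it to compare the benchmarks, to decompose the regret, and to control perturbed optimizers, so duality is not needed.
Irreducibility says that a vector which nearly satisfies the balance equations of a policy is nearly proportional to the stationary flow of that policy (Lemma~\ref{lem:balance}).
Nondegeneracy fixes the support of nearby optimizers, by a count of positive coordinates (Lemma~\ref{lem:stable}).

\paragraph{One estimate for all three policies.}
The realized counts satisfy the balance equations of a reference policy up to two errors: a martingale, and the amount by which re-solving has changed the policy. The second error is itself controlled by the counts.
Gronwall's argument closes this loop on each sample path (Lemma~\ref{lem:track}).
One application gives the $O(\sqrt T)$ bounds. Applying it again whenever the remaining horizon has halved gives a geometric series, and hence the $O(1)$ bounds.

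\paragraph{A smaller counterexample.}
We exhibit an instance with two states and two actions on which FR earns exactly $2T+1$ in expectation, while $4T+3$ is attainable.

\subsection{Related work}

The closest work is \citet{Chen26}. Besides the model and the algorithms, we take several ideas from it: the one-sided distance between capacities, the use of sharpness and of a mixture with the null flow in Lemma~\ref{lem:stable}(i), the proof that nondegeneracy makes every state active, the domination by a stationary law in Appendix~\ref{app:sqrt}, and the trap behind the lower bound for FR.
We do not revisit its counterexamples for reducible kernels and unknown target classes.

Without a state, \citet{JK12} prove constant regret under nondegeneracy, including for a schedule that halves the remaining horizon. Here halving occurs only in the analysis.
\citet{CLY24} use duality to bound regret by the time left, the binding inventory left, and the wrong decisions made before the capacity ratio exits a neighborhood. Our inequality~\eqref{eq:decomp} is a primal version of their decomposition.
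Schedules with $O(\log\log T)$ solves are due to \citet{BW20} and \citet{LWZ}. The grid in Lemma~\ref{lem:noise} is a variant of the doubly exponential grids of batched learning \citep{CDS13,GHRZ19} and of the grid in \citet{Chen26}.

\paragraph{Frequencies and error bounds.}
Studying a controlled chain through its empirical state--action frequencies is classical \citep{AS91,MT05}.
Lemma~\ref{lem:sharp} is a special case of well-known error bounds for linear programs \citep{Hoffman52,Mangasarian79,BF93}.
Lemma~\ref{lem:balance} is a standard perturbation estimate \citep{Schweitzer68}, adjoint to the solvability of the Poisson equation.
Each takes a few lines, and we prove both.

\section{Model and benchmarks}

The sets $\cS,\cJ,\cA$ of states, requests, and actions are finite, and $\cE=\cS\times\cJ\times\cA$.
We write $\|y\|$ for the $\ell_1$ norm, $\tot y$ for the sum of the coordinates of $y$, and $\one_x$ for a unit vector.
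Constants $C$ may change from line to line. They depend on the instance and on the fixed parameters of the algorithms, but not on $T$ or the sample path.

Rounds are numbered $n=0,\dots,T-1$, and $H_t=T-t$ rounds remain at time $t$. The state $S_0$ is fixed.
In round $n$ a request $J_n$ is drawn, independently of the past, from a prior $p$ with positive entries.
The policy sees $J_n$ and picks $A_n$, and then $S_{n+1}\sim P(\cdot\mid S_n,A_n)$.
Let $\cF_n$ be the history just before $J_n$ is drawn; it includes $S_n$.
The triple $e_n=(S_n,J_n,A_n)$ earns $r(e_n)\ge0$ and uses $c_i(e_n)\ge0$ units of resource $i\in\{1,\dots,m\}$.
A null action $a^0$ earns and uses nothing.
For $y\in\R^{\cE}$ put
\[
cy=(c_i\cdot y)_{i\le m},\qquad
(Py)_{s'}=\sum_{s,j,a}P(s'\mid s,a)\,y_{sja},\qquad
(Ly)_{sj}=\sum_a y_{sja}-p_j(Py)_s .
\]
Note that $\tot{Py}=\tot y$. For a fixed vector $\rho$ with positive entries, the counts and the inventory are
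\[
N_t=\sum_{n<t}\one_{e_n},\qquad B_t=T\rho-cN_t .
\]
Let $\tau$ be the first time at which some coordinate of $B_t$ is nonpositive, or $T$ if there is none.
A policy $\pi$ has value $V^\pi=\E[r\cdot N_\tau]$, and $V^*$ is the supremum over nonanticipating policies.

We let every algorithm keep running until time $T$, earning nothing from time $\tau$ on.
So that its LPs remain defined, the capacity ratio at time $t<T$ is $\beta_t=(B_t/H_t)_+$. This convention does not affect the value.

\subsection{The transient LP}

The benchmark is
\[
\Phi_T=\max_{X,Y,Q\ge0}\Big\{r\cdot(X+Y):\ \sum_a(X+Y)_{sja}=p_jQ_s,\ \ Q=\one_{S_0}+PX,\ \ \tot Q\le T,\ \ cX\le T\rho\Big\}.
\]
The theorems of \citet{Chen26} bound the gaps to $\Phi_T$ and to $V^*$. To cover both, we set
\[
\Reg(\pi)=\max\{\Phi_T,V^*\}-V^\pi .
\]

\subsection{The stationary LP}

For a capacity $\beta\ge0$ and a prior $p'$, the program $\LP(\beta,p')$ is
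\begin{equation}\label{eq:lp}
\max_{z,q\ge0}\Big\{r\cdot z:\ \sum_a z_{sja}=p'_jq_s,\ \ q=Pz,\ \ \tot q=1,\ \ cz\le\beta\Big\}.
\end{equation}
We identify a solution with $z$, and call $z\ge0$ a \emph{$p'$-flow} if it satisfies the equality constraints.
A $p'$-flow is a probability vector with $\|Lz\|=\|p'-p\|$.
A stationary law of the null action gives a \emph{null flow}, with no reward or consumption, so \eqref{eq:lp} is feasible.
A flow induces the rule $\pi_z(a\mid s,j)=z_{sja}/\sum_{a'}z_{sja'}$, which plays $a^0$ where the denominator vanishes.
Let $G$ be the value of $\LP(\rho,p)$.

\section{Regularity assumptions}\label{sec:regularity}

The four assumptions below are those of \citet{Chen26}. The first is in force throughout.

\begin{assumption}[Uniqueness]\label{as:unique}
$\LP(\rho,p)$ has exactly one optimizer $z^*$.
\end{assumption}

Let $\cE^*$ be the support of $z^*$, let $\cR$ be the support of $q^*=Pz^*$, and let $I=\{i:c_i\cdot z^*=\rho_i\}$.
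Call $a$ \emph{safe} at $s\in\cR$ if $P(\cR\mid s,a)=1$. The equalities in \eqref{eq:lp} show that
\begin{equation}\label{eq:closed}
\text{$\cE^*$ projects onto $\cR\times\cJ$, and $a$ is safe at $s$ whenever $(s,j,a)\in\cE^*$.}
\end{equation}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
After resource slacks are added to $\LP(\rho,p)$, the optimum is a nondegenerate basic solution. That is, the columns of its positive coordinates form a basis of the column space of the constraint matrix.
\end{assumption}

\begin{assumption}[Irreducibility]\label{as:irr}
The kernel $K^*(s,s')=\sum_{j,a}p_j\pi_{z^*}(a\mid s,j)P(s'\mid s,a)$ is irreducible on $\cR$.
\end{assumption}

\begin{assumption}[Entrance]\label{as:ent}
A given entrance policy, not depending on $T$, reaches $\cR$ in finite expected time when resource limits are ignored.
\end{assumption}

The consequences we need are proved in Appendix~\ref{app:lp}. The first uses the function
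\[
\psi(d)=\|Ld\|+|\tot d|+\sum_{i\in I}(c_i\cdot d)_++\sum_{e\notin\cE^*}(-d_e)_+ ,
\]
which measures how far $d\in\R^{\cE}$ is from being a feasible direction at $z^*$.

\begin{lemma}[Sharpness]\label{lem:sharp}
Every $d\in\R^{\cE}$ satisfies $\|d\|\le C\big(\psi(d)+(-r\cdot d)_+\big)$ and $r\cdot d\le C\psi(d)$.
\end{lemma}

\begin{corollary}\label{cor:bench}
$\max\{\Phi_T,V^*\}\le TG+C$.
\end{corollary}

For a $p$-flow $z$ with support $\cE^*$, define $\Pi_z:\R^{\cS}\to\R^{\cE}$ by
\[
(\Pi_zx)_{sja}=x_s\,p_j\,\pi_z(a\mid s,j)\,\one\{s\in\cR\}.
\]
This map does not increase the norm, and $z=\Pi_zPz$.

\begin{lemma}[Approximate balance]\label{lem:balance}
Under Assumption~\ref{as:irr} there is $\eta>0$ such that, for every $p$-flow $z$ with support $\cE^*$ and $\|z-z^*\|\le\eta$,
\[
\|y-\tot y z\|\le C\|y-\Pi_zPy\|\qquad\text{for all }y\in\R^{\cE}.
\]
\end{lemma}

A surplus of a nonbinding resource is harmless, so we measure changes of capacity by
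\[
g(x)=\sum_{i\in I}|x_i|+\sum_{i\notin I}(-x_i)_+ .
\]
The function $g$ is subadditive and positively homogeneous.

\begin{lemma}[Stability]\label{lem:stable}
Let Assumption~\ref{as:irr} hold, let $z'$ be any optimizer of any $\LP(\beta',p')$, and put $\Delta=g(\beta'-\rho)+\|p'-p\|$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\|z'-z^*\|\le C\Delta$.
\end{enumerate}
If Assumption~\ref{as:nondeg} also holds, then $\cR=\cS$, and there is a constant $\delta>0$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},start=2]
\item If $\Delta\le2\delta$, then $z'$ has support $\cE^*$ and $c_i\cdot z'=\beta'_i$ for all $i\in I$.
\item If $g(\beta-\rho)\le\delta$ and $z$ is optimal for $\LP(\beta,p)$, then $\|z'-z\|\le C\big(g(\beta'-\beta)+\|p'-p\|\big)$.
\end{enumerate}
\end{lemma}

In particular, Assumption~\ref{as:ent} holds trivially in the nondegenerate case.

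\section{Frequent and infrequent re-solving under regularity}

\subsection{Algorithms}

Every algorithm follows the entrance policy until the first time $\tent$ at which the state lies in $\cR$. We set $\tent=T$ if this does not happen earlier.
Ties among LP optimizers are broken by any fixed measurable rule.
Fix $\alpha\in(1/2,1)$. The \emph{power schedule} started at time $t_0$ is given by
\[
H_{t_{k+1}}=\min\big\{\lceil H_{t_k}^{\alpha}\rceil,\ H_{t_k}-1\big\}\ \text{ if }t_k<T,\qquad t_{k+1}=T\ \text{ otherwise}.
\]

\paragraph{FR.} In each round $n\ge\tent$, solve $\LP(\beta_n,p)$ and play the induced rule.

\paragraph{IR.} Solve $\LP(\rho,p)$ at time $0$. Start the power schedule at $t_0=\tent$ and play $\pi_{z^*}$ until $t_1$. At each $t_k<T$ with $k\ge1$, solve $\LP(\beta_{t_k},p)$ and play the induced rule until $t_{k+1}$.

\subsection{Performance under regularity}

\begin{theorem}\label{thm:const}
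Under Assumptions~\ref{as:unique}, \ref{as:nondeg}, and~\ref{as:irr}, $\Reg(\mathrm{FR})=O(1)$ and $\Reg(\mathrm{IR})=O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:const}.

\section{Incomplete regularity}

Without nondegeneracy the two algorithms behave differently.

\begin{theorem}\label{thm:sqrt}
Under Assumptions~\ref{as:unique}, \ref{as:irr}, and~\ref{as:ent}, $\Reg(\mathrm{IR})=O(\sqrt T)$.
\end{theorem}

Against a fluid benchmark this order cannot be improved, even with a single state \citep{BW20}.

\begin{proposition}\label{prop:linear}
Some instance with one resource, one request type, two states, and two actions has a degenerate optimum, satisfies Assumptions~\ref{as:unique}, \ref{as:irr}, and~\ref{as:ent}, and has
\[
V^{\mathrm{FR}}=2T+1,\qquad \min\{\Phi_T,V^*\}\ge4T+3\qquad\text{for all }T\ge3.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:sqrt} and~\ref{app:linear}.

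\section{Unknown request prior}

The algorithm UIR-UP is given $\cR$, the entrance policy, $\alpha$, and an integer $n_0\ge4$, but not $p$.
It fixes a \emph{safe rule}, which picks a safe action for each $(s,j)\in\cR\times\cJ$.
At entrance it sets
\[
T'=T-\tent,\qquad \ell=\lceil(\log T')^2\rceil,\qquad b=\lfloor T'/2\rfloor .
\]
If $n_0<\ell<b$ fails, which happens only for bounded $T'$, it plays the safe rule to the end.
Otherwise it plays the safe rule for $n_0$ rounds and then solves at the times listed below, keeping each resulting rule until the next solve.
A solve at time $t=\tent+\nu$ uses the capacity $\beta_t$ and the prior
\[
\widehat p_j=\frac{1+\#\{\tent\le n<t:\ J_n=j\}}{\nu+|\cJ|}.
\]
\begin{description}
\item[Phase 1.] Solve at those $\nu\in\{n_0,n_0^2,n_0^4,\dots\}$ that are smaller than $\ell$.
\item[Phase 2.] Let $K=\min\{b-\ell,\ \max\{1,\lceil\log_2\log(b/\ell)\rceil+2\}\}$. Solve at $\nu_0,\dots,\nu_{K-1}$, where the integers $\ell=\nu_0<\dots<\nu_K=b$ minimize
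\begin{equation}\label{eq:cost}
\sum_{k<K}\frac{\nu_{k+1}-\nu_k}{\sqrt{\nu_k}} .
\end{equation}
\item[Phase 3.] Solve at the times $t_k<T$ of the power schedule started at $t_0=\tent+b$.
\end{description}
In phase 1 the LP has the extra constraints $q_s=0$ for $s\notin\cR$. The algorithm plays the induced rule, replaced by the safe rule at states of zero mass. If the LP is infeasible or the current state has zero mass, it plays the safe rule until the next solve.
In phases 2 and 3 the LP is unrestricted, and the action law at $(s,j)\in\cR\times\cJ$ is $z_{sj\cdot}$ normalized over the safe actions. If any of these normalizers is zero, the algorithm plays the safe rule until the next solve.
Thus UIR-UP takes only safe actions after entrance. Like IR, it solves $O(\log\log T)$ LPs.

\begin{theorem}\label{thm:unknown}
Under Assumptions~\ref{as:unique}, \ref{as:irr}, and~\ref{as:ent}, $\Reg(\textup{UIR-UP})=O(\sqrt T)$. If Assumption~\ref{as:nondeg} also holds, then $\Reg(\textup{UIR-UP})=O(1)$.
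\end{theorem}

The two claims are proved together with Theorems~\ref{thm:sqrt} and~\ref{thm:const}, respectively.

\section{Conclusion}

Once the analysis is phrased in terms of counts, sampling noise, estimation error, and rounds outside $\cR$ become additive errors in a single inequality.
This also shows how little the constant bound depends on the schedule. With a known prior, Appendix~\ref{app:const} applies to any schedule that solves at time $0$ and satisfies \eqref{eq:sched}.
Under degeneracy the schedule matters more, because the proof that the state seldom leaves $\cR$ needs a rule that stays fixed for a whole epoch.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:regularity}}\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Suppose that $\psi(d)+(-r\cdot d)_+=0$. For small $\theta>0$, the point $z^*+\theta d$ is feasible for $\LP(\rho,p)$ and earns at least $G$, so $d=0$ by uniqueness.
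The function $\psi(d)+(-r\cdot d)_+$ is continuous and positively homogeneous, and we have shown that it is positive on the unit sphere. This gives the first inequality.
The second follows from the first when $r\cdot d\ge0$, and is trivial otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bench}]
Under any policy,
$\E[(L\one_{e_n})_{sj}\mid\cF_n]=p_j\,\E[\one\{S_n=s\}-\one\{S_{n+1}=s\}\mid\cF_n]$.
Summing over $n<\sigma$ and telescoping gives
\begin{equation}\label{eq:flow}
\|L\,\E N_\sigma\|\le2\qquad\text{for every stopping time }\sigma\le T .
\end{equation}
Since $B_{\tau-1}>0$, the vector $y=\E N_\tau$ satisfies $\|Ly\|\le2$, $\tot y\le T$, and $c_i\cdot y\le T\rho_i+C$ for all $i$.
So does $y=X+Y$ for any feasible point of the transient LP: the equalities $\tot{X+Y}=\tot Q=1+\tot X$ give $\tot Y=1$, and $(Ly)_{sj}=p_j(\one_{S_0}-PY)_s$.
In either case take a null $p$-flow $z^0$ and put $d=y+(T-\tot y)z^0-Tz^*$. Then $\psi(d)\le C$, so $r\cdot y-TG=r\cdot d\le C$.
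\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Suppose that $\tot d=0$ and $d=\Pi_{z^*}Pd$. By \eqref{eq:closed}, $x=Pd$ is supported on $\cR$. It satisfies $xK^*=x$ and $\tot x=0$, so irreducibility gives $x=0$ and hence $d=0$.
Thus $d\mapsto d-\Pi_{z^*}Pd$ is injective on $\{\tot d=0\}$, and $\|d\|\le C\|d-\Pi_{z^*}Pd\|$ on that subspace.
Since $\Pi_z$ is continuous in $z$, the inequality persists for $z$ near $z^*$ with twice the constant. Apply it to $d=y-\tot yz$ and use $z=\Pi_zPz$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
(i) Since $\|z'-z^*\|\le2$, we may assume that $\Delta$ is small.
By \eqref{eq:closed}, the rule $\pi_{z^*}$ keeps $\cR$ closed under the prior $p'$, so it has a stationary law $x$ supported on $\cR$.
Then $y_{sja}=x_sp'_j\pi_{z^*}(a\mid s,j)$ is a $p'$-flow with $\|y-\Pi_{z^*}Py\|=\|p'-p\|$. Lemma~\ref{lem:balance} gives $\|y-z^*\|\le C\Delta$.
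Now $c_i\cdot y\le\rho_i+C\Delta$, $\beta'_i\ge\rho_i-\Delta$, and $\rho_i>0$ for every $i$. Mixing $y$ with a null $p'$-flow of weight $C'\Delta$, for a large enough constant $C'$, therefore gives a feasible point of $\LP(\beta',p')$. Hence $r\cdot z'\ge G-C\Delta$.
Also $\psi(z'-z^*)\le\Delta$, so Lemma~\ref{lem:sharp} proves (i).

Now let Assumption~\ref{as:nondeg} hold. Add slacks to \eqref{eq:lp}, and call a variable \emph{basic} if it is positive at the optimum of $\LP(\rho,p)$.
If $q^*_s=0$, the nonzero row $\sum_az_{sja}-p_jq_s$ would vanish on all basic columns. This is impossible because they span the column space. So $\cR=\cS$.

(ii) The rank of the constraint matrix does not depend on the prior. Indeed, replacing $p$ by $p'$ is a column operation: from the column of $q_s$, subtract $p'_j-p_j$ times the column of $z_{sja^0}$ for each $j$. (The changes in the rows $q=Pz$ cancel because $\sum_j(p'_j-p_j)=0$.)
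Hence the rank always equals the number of basic variables.
By (i), for small $\Delta$ all basic variables are positive at every optimizer of $\LP(\beta',p')$.
The positive coordinates of a vertex have linearly independent columns \citep[Chapter~2]{BT97}, so an optimal vertex has no other positive coordinate.
The feasible set is bounded, so every optimizer is a convex combination of optimal vertices. Its positive variables are therefore exactly the basic ones, which proves (ii).

(iii) We may assume that $g(\beta'-\beta)+\|p'-p\|\le\delta$, so that (ii) applies to both $z$ and $z'$.
Choose the sign of $d=\pm(z'-z)$ to make $r\cdot d\ge0$. Then $\psi(d)\le\|p'-p\|+g(\beta'-\beta)$, and Lemma~\ref{lem:sharp} applies.
\end{proof}

\section{Common ingredients}\label{app:common}

Fix one of the three algorithms, and let Assumptions~\ref{as:irr} and~\ref{as:ent} hold.
Call a round $n\ge\tent$ of UIR-UP \emph{preliminary} if no LP has been solved yet, or if it lies in phase 1 and $\cR\ne\cS$.
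Apart from entrance and preliminary rounds, each round $n$ is governed by an optimizer of an unrestricted program $\LP(\beta_{u(n)},p')$, where $u(n)\le n$ is the time of the latest solve. For such a round put $\varepsilon_n=\|p'-p\|$.
Set $(u(n),\varepsilon_n)=(0,0)$ in entrance rounds and $(u(n),\varepsilon_n)=(0,1)$ in preliminary rounds.
The function $u$ is nondecreasing, and $u(n)=n$ whenever $u$ increases at $n$. For IR, $u(n)=0$ for all $n<t_1$.

\subsection{The noise}

Let $f_n=\E[\one_{e_n}\mid\cF_n]$, and define
\[
M_t=\sum_{n<t}\big(\one_{e_n}-f_n,\ \one_{S_{n+1}}-P\one_{e_n}\big),\qquad
Z_v=1+\max_{v\le t\le T}\|M_t-M_v\|+\sum_{n=v}^{T-1}\varepsilon_n .
\]
Each coordinate of $M$ is a martingale with increments in $[-1,1]$.
For any such martingale $W$, the maximal Azuma--Hoeffding inequality \citep[Chapter~3]{Roch24} states that
$\Prob(\max_{t\le h}|W_t-W_0|\ge x)\le2\exp(-x^2/(2h))$ for all $x>0$.

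\begin{lemma}\label{lem:noise}
For every real $\lambda\ge1$ and every fixed $v<T$, $\E Z_v^\lambda\le C_\lambda H_v^{\lambda/2}$.
If $\cR=\cS$, then also $\sum_{n<T}\Prob(\varepsilon_n>x)\le C_x$ for every $x>0$.
\end{lemma}

\begin{proof}
Integrating the tail bound handles the martingale term. For FR and IR nothing else is needed, since $\varepsilon_n=0$.

For UIR-UP, condition on $\cF_{\tent}$. We may assume that $n_0<\ell<b$, since otherwise $T'\le C$.
Let $\nu(n)$ be the number of samples behind the estimate used in round $n\ge\tent$, with $\nu(n)=1$ in preliminary rounds.
An estimate from $\nu$ samples is within $2|\cJ|/\nu$ of the empirical distribution, so Azuma--Hoeffding gives
\begin{equation}\label{eq:tail}
\Prob(\varepsilon_n>x)\le C\exp(-\nu(n)x^2/C)\qquad\text{for all }x>0.
\end{equation}
If $\cR=\cS$, there are $n_0$ preliminary rounds, $\nu(n)\ge\sqrt n$ in phase 1, and $\nu(n)\ge(\log T)^2$ later. Summing \eqref{eq:tail} proves the second claim.

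For the first claim we show that
\begin{equation}\label{eq:sum}
\sum_{n=\tent}^{T-1}\nu(n)^{-1/2}\le C\sqrt{T'} .
\end{equation}
The rounds before phase 2 contribute at most $\ell$, and phase 3 contributes at most $T'/\sqrt b$. Phase 2 contributes the minimum of \eqref{eq:cost}.
To bound this minimum, partition $[\ell,b]$ at the points $\max\{\ell,\lceil x_k\rceil\}$, where $x_k=b\,4^{-k}\exp(1-2^k)$ for $k\ge0$.
We have $x_0=b$, and $x_k\le\ell$ once $k\ge1$ and $2^k\ge\log(b/\ell)$. So the partition has at most $K$ intervals, and its cost \eqref{eq:cost} is at most
\[
\sum_{k\ge0}\frac{x_k}{\sqrt{x_{k+1}}}=\exp(1/2)\sqrt b\,\sum_{k\ge0}2^{1-k}<7\sqrt b .
\]
Inserting integer points until there are $K$ intervals does not increase the cost. This proves \eqref{eq:sum}.

The terms of \eqref{eq:sum} are nonincreasing, so the last $h\le T'$ of them sum to at most $Ch/\sqrt{T'}\le C\sqrt h$.
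By \eqref{eq:tail}, $(\E\varepsilon_n^\lambda)^{1/\lambda}\le C_\lambda\nu(n)^{-1/2}$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Tracking the counts}

An \emph{anchor} is a pair $(v,z)$ of one of two kinds:
\begin{itemize}
\item $v=0$ and $z=z^*$;
\item under Assumption~\ref{as:nondeg}, any time $v$ with $u(v)=v$ and $g(\beta_v-\rho)\le\delta$, together with an optimizer $z$ of $\LP(\beta_v,p)$.
\end{itemize}
Shrink $\eta$ so that $z^*_e\ge3\eta$ on $\cE^*$. Then shrink $\delta$ so that $\delta<\min\{1,\rho_1,\dots,\rho_m\}$ and, by Lemma~\ref{lem:stable}(i), every anchor has $\|z-z^*\|\le\eta$.
Every anchor then has $\beta_v=B_v/H_v$. Moreover, $z$ has support $\cE^*$ and $g(\beta_v-cz)=0$, by definition for the first kind and by Lemma~\ref{lem:stable}(ii) for the second.

Given an anchor and $v\le t\le T$, define
\[
D_t=\|N_t-N_v-(t-v)z\|,\qquad O_t=\#\{n<t:\ S_n\notin\cR\}.
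\]
The identity $B_t-H_t\beta_v=(t-v)(\beta_v-cz)-c\big(N_t-N_v-(t-v)z\big)$ gives
\begin{equation}\label{eq:inv}
g(B_t-H_t\beta_v)\le CD_t,\qquad\text{and}\qquad g(\beta_t-\beta_v)\le CD_t/H_t\quad\text{if }t<T .
\end{equation}
For the second inequality, note that taking the positive part moves each coordinate of $B_t/H_t$ toward that of $\beta_v$.

\begin{lemma}[Tracking]\label{lem:track}
On every sample path, for every anchor $(v,z)$ and all $v\le t\le T$,
\[
D_t\le C\,(Z_v+O_t)\exp\Big(C\sum_{n=v}^{t-1}\frac1{H_{u(n)}}\Big).
\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_z$, and note that $v\le u(n)\le n$ for $n\ge v$.

\medskip\noindent\textbf{Step 1: the counts control the policy.}
We claim that for $n\ge v$,
\begin{equation}\label{eq:policy}
\|f_n-\Pi\one_{S_n}\|\le C\big(\one\{S_n\notin\cR\}+\varepsilon_n+D_{u(n)}/H_{u(n)}\big).
\end{equation}
The left side is at most $2$, so we may assume that $S_n\in\cR$ and that round $n$ is not preliminary.
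Let $z'$ be the optimizer in force. By \eqref{eq:inv} and Lemma~\ref{lem:stable}(i) or (iii), according to the kind of anchor,
\[
\|z'-z\|\le C\big(\varepsilon_n+D_{u(n)}/H_{u(n)}\big).
\]
If $\|z'-z\|>\eta$, this already gives \eqref{eq:policy}.
Otherwise $z'_e\ge\eta$ on $\cE^*$. By \eqref{eq:closed}, every $(s,j)\in\cR\times\cJ$ then has a safe action of mass at least $\eta$, so no fallback is used.
The action law at $(S_n,j)$ is thus $z'_{S_nj\cdot}$, normalized over all actions or over the safe ones. Normalizing $z_{S_nj\cdot}$ over the same set gives $\pi_z(\cdot\mid S_n,j)$.
The two laws differ by at most $2\|z'-z\|/\eta$, which proves \eqref{eq:policy}.

\medskip\noindent\textbf{Step 2: the policy controls the counts.}
For $y=N_t-N_v$, telescoping gives
\[
y-\Pi Py=\sum_{n=v}^{t-1}(\one_{e_n}-f_n)+\Pi\sum_{n=v}^{t-1}(\one_{S_{n+1}}-P\one_{e_n})+\Pi(\one_{S_v}-\one_{S_t})+\sum_{n=v}^{t-1}(f_n-\Pi\one_{S_n}).
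\]
The first three terms have total norm at most $\|M_t-M_v\|+2$. Since $\tot y=t-v$, Lemma~\ref{lem:balance} and \eqref{eq:policy} yield
\[
D_t\le C(Z_v+O_t)+C\sum_{n=v}^{t-1}\frac{D_{u(n)}}{H_{u(n)}} .
\]

\medskip\noindent\textbf{Step 3: close the loop.}
For $v\le w\le t$, let $\Theta_w$ be the last right-hand side with its sum restricted to $n<w$. This sequence is nondecreasing, and Step 2 at time $w$ gives $D_w\le\Theta_w$.
Hence $D_{u(w)}\le\Theta_w$, and so $\Theta_{w+1}\le(1+C/H_{u(w)})\Theta_w$ for $w<t$. Multiplying these inequalities proves the lemma.
\end{proof}

\section{Proof of the constant regret bounds}\label{app:const}

We prove Theorem~\ref{thm:const} and the second claim of Theorem~\ref{thm:unknown} together.
Here $\cR=\cS$, so $\tent=0$ and $O_t=0$. We may assume that $T$ is large, and for FR we put $\alpha=3/4$. All three algorithms then satisfy
\begin{equation}\label{eq:sched}
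H_n\ge\tfrac12H_{u(n)}^{\alpha}\qquad\text{for all }n<T .
\end{equation}
Indeed, FR has $u(n)=n$; a power schedule has $H_n\ge H_{t_{k+1}}+1\ge H_{t_k}^\alpha$ for $t_k\le n<t_{k+1}$; and UIR-UP has $H_n\ge T/2$ before phase 3.

Let $\sigma$ be the first $t<T$ with $g(\beta_t-\rho)>\delta$, or $T$ if there is none. Since $\beta_0=\rho$ and $\delta<\min_i\rho_i$, we have $1\le\sigma\le\tau$.

\medskip\noindent\textbf{Step 1: reduce to the exit time.}
Apply Lemma~\ref{lem:sharp} to $d=Tz^*-\E N_\sigma$. With Corollary~\ref{cor:bench} and \eqref{eq:flow}, this gives
\begin{equation}\label{eq:decomp}
\Reg\le C+r\cdot d\le C\Big(1+\E H_\sigma+\sum_{i\in I}(\E B_{\sigma,i})_++\E\,\#\{n<\sigma:\ e_n\notin\cE^*\}\Big).
\end{equation}
For $i\in I$ we have $B_{\sigma,i}\le B_{\sigma-1,i}\le(\rho_i+\delta)(H_\sigma+1)$.
If $n<\sigma$ and $\varepsilon_n\le\delta$, the optimizer in force has support $\cE^*$ by Lemma~\ref{lem:stable}(ii), so no fallback is used and $e_n\in\cE^*$.
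The last expectation in \eqref{eq:decomp} is therefore at most $\sum_n\Prob(\varepsilon_n>\delta)$, which is bounded by Lemma~\ref{lem:noise}. Hence $\Reg\le C(1+\E H_\sigma)$.

\medskip\noindent\textbf{Step 2: bound the exit time.}
Put $\kappa=(2\alpha-1)/4>0$ and $\Xi=\max_{v<T}Z_v/H_v^{1/2+\kappa}$. Bounding the maximum by a sum and using Lemma~\ref{lem:noise}, we get
\[
\E\,\Xi^{2/\kappa}\le C\sum_{v<T}H_v^{-2}\le C .
\]
It remains to show that $H_\sigma\le C\,\Xi^{1/\kappa}$ on every path with $\sigma<T$.

Let $v_0=0$, and let $v_{k+1}$ be the first $n>v_k$ with $H_{u(n)}\le H_{v_k}/2$, or $T$ if there is none.
Consider any $v=v_k<\sigma$, and put $t=\min\{v_{k+1},\sigma\}$. Then $u(v)=v$ and $g(\beta_v-\rho)\le\delta$, so $v$ is the time of an anchor.
For $v\le n<t$ we have $H_{u(n)}>H_v/2$. The sum in Lemma~\ref{lem:track} is thus at most $2$, and $D_t\le CZ_v$.
Moreover, $t<T$ and \eqref{eq:sched} give $H_t\ge H_{t-1}/2\ge H_v^\alpha/8$. By \eqref{eq:inv},
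\[
g(\beta_t-\beta_v)\le CZ_vH_v^{-\alpha}\le C\,\Xi\,H_v^{-\kappa}.
\]
The numbers $H_{v_k}$ with $v_k<\sigma$ exceed $H_\sigma$ and at least halve at each step. Subadditivity of $g$ now gives
\[
\delta<g(\beta_\sigma-\rho)\le C\,\Xi\sum_{k:\,v_k<\sigma}H_{v_k}^{-\kappa}\le C\,\Xi\,H_\sigma^{-\kappa},
\]
as required.\qed

\section{Proof of the square-root regret bounds}\label{app:sqrt}

We prove Theorem~\ref{thm:sqrt} and the first claim of Theorem~\ref{thm:unknown} together, using only the anchor $(0,z^*)$.
Let $(t_k)$ be the power schedule of the algorithm, with all $t_k=T$ if it never starts one. These times are known at time $\tent$.
Fix $k^*$ with $\alpha^{k^*}\le1/2$, and put $t^*=t_{k^*}$.
From $H_{t_{k+1}}\le2H_{t_k}^\alpha$ we get $H_{t_k}\le2^{1/(1-\alpha)}T^{\alpha^k}$ by induction, so $H_{t^*}\le C\sqrt T$.

\medskip\noindent\textbf{Step 1: reduce to the time spent outside $\cR$.}
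The rounds that share a value of $u$ contribute at most $1$ to $\sum_n1/H_{u(n)}$.
So do the $b$ rounds of UIR-UP between entrance and phase 3, since each has $H_{u(n)}\ge b$.
The sum over $n<t^*$ is therefore at most $k^*+2$, and Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:D}
D_t\le C(Z_0+O_t)\qquad\text{for all }t\le t^* .
\end{equation}
Take $t=\min\{\tau,t^*\}$. If $t<t^*$, then $B_{t,i}\le0$ for some $i$, and \eqref{eq:inv} gives $\rho_iH_t\le CD_t$. In either case $H_t\le C(\sqrt T+D_t)$, and so
\[
TG-r\cdot N_\tau\le GH_t+r\cdot(tz^*-N_t)\le C\big(\sqrt T+Z_0+O_{t^*}\big).
\]
By Corollary~\ref{cor:bench} and Lemma~\ref{lem:noise}, it suffices to show that $\E O_{t^*}\le C\sqrt T$.
UIR-UP never leaves $\cR$ after entrance, so for it $\E O_{t^*}=\E\,\tent\le C$.

\medskip\noindent\textbf{Step 2: IR seldom leaves $\cR$.}
Let $k\ge1$ and $t_k<T$. Let $z'$ be the optimizer found at time $t_k$, and let $K'$ be the state kernel of $\pi_{z'}$.
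Fix $s\in\cR$ and $h\ge0$, and let $x$ be the probability that this chain, started at $s$, is outside $\cR$ after $h$ steps.
Since $q'=Pz'$ is stationary for $K'$, we have $q'_sx\le\sum_{s'\notin\cR}q'_{s'}$. By Lemma~\ref{lem:stable}(i) and \eqref{eq:inv},
\[
q^*_sx\le|q^*_s-q'_s|+\sum_{s'\notin\cR}q'_{s'}\le\|q'-q^*\|\le\|z'-z^*\|\le CD_{t_k}/H_{t_k}.
\]
Consequently,
\[
\Prob(S_n\notin\cR\mid\cF_{t_k})\le\one\{S_{t_k}\notin\cR\}+CD_{t_k}/H_{t_k}\qquad\text{for }t_k\le n\le t_{k+1}.
\]
Put $U_k=O_{t_k}+H_{t_k}\one\{S_{t_k}\notin\cR\}$. Since $(t_{k+1}-t_k)+H_{t_{k+1}}=H_{t_k}$, the last display and \eqref{eq:D} give
\[
\E U_{k+1}\le\E U_k+C\,\E D_{t_k}\le C\big(\E U_k+\sqrt T\big)\qquad\text{for }1\le k<k^*;
\]
on paths with $t_k=T$ we simply have $U_{k+1}=U_k$.
The rule $\pi_{z^*}$ never leaves $\cR$, so $U_1=\tent$. As $k^*$ is a constant, $\E O_{t^*}\le\E U_{k^*}\le C\sqrt T$.\qed

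\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

A machine is either \emph{on} or \emph{off}. It starts off, and $\rho=2$.
After the null action it is off, and after the other action, \emph{work}, it is on.
Working earns $4$ and costs $2$ in state on; it earns $7$ and costs $3$ in state off.

In any flow, (on, null) and (off, work) have the same mass $x$. Let $y$ be the mass of (off, null), so that (on, work) has mass $1-2x-y\ge0$.
The reward is $4-x-4y$ and the consumption is $2-x-2y$.
\begin{itemize}
\item For $\beta\ge2$ the unique optimizer is $x=y=0$.
\item For $\beta=2-1/H$ with $H\ge2$, the unique optimizer is $x=1/H$, $y=0$. In state on, it plays the null action with probability $x/(1-x)=1/(H-1)$.
\end{itemize}
Thus $\cR=\{\text{on}\}$, and Assumptions~\ref{as:unique} and~\ref{as:irr} hold. Working once is an entrance policy. The optimum is degenerate by Lemma~\ref{lem:stable}, since $\cR\ne\cS$.

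As long as the machine has worked in every round, $B_t=2H_t-1$ for $t\ge1$.
Always working therefore has $\tau=T$ and earns $4T+3$. Taking $X$ and $Y$ to be the counts of its first $T-1$ rounds and of its last round shows that $\Phi_T\ge4T+3$ as well.

FR works once to enter $\cR$. From then on, if it has not yet idled and $H\ge2$ rounds remain, it idles with probability $1/(H-1)$.
The value of $H$ at its first idle round is therefore uniform on $\{2,\dots,T-1\}$.
After that round the machine is off and the capacity ratio stays above $2$. Every later LP gives state off zero mass, so FR never works again.
It loses $4$ in each of those $H$ rounds, and hence
\[
V^{\mathrm{FR}}=4T+3-4\cdot\frac{T+1}2=2T+1 .
\]
This proves the proposition.\qed

\end{document}
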